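\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm,amsthm,dsfont}

\newcommand{\w}{\bm{w}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\z}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tran}{{\sf T}}
\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Most Private Graphs for\\ Graph Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph federated learning, each server masks its broadcast with noise that it then subtracts from its own model. The known privacy guarantee for these graph homomorphic perturbations credits a client with the noise of one server, and it is the same on every graph. We ask how many servers really hide a client, and which graph makes this number largest. For smooth convex losses, we determine the worst-case concentrated privacy loss up to absolute constants, for every graph, every number of iterations, and every set of overheard servers. Against a wiretap on one server, the gain is a sum of squared hitting probabilities, and the planar grid is optimal among all graphs on $P$ servers up to a factor $O(\log^2P)$. Against a curious server, the ring is optimal among all weighted graphs up to an absolute constant, and no graph gains more than a constant times the inverse square root of its spectral gap. Under pure differential privacy we find the loss exactly, and no graph gains anything.
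\end{abstract}

\section{Introduction}
Graph federated learning (GFL), introduced by Rizk and Sayed \cite{GFL}, replaces the single server of federated averaging \cite{mcmahan} by $P$ servers linked by a graph. Each server collects the updates of its clients through secure aggregation \cite{bonawitz}, and then combines its model with those of its neighbours. The messages between servers are protected by graph homomorphic perturbations \cite{GHP}, which cancel in the network centroid and require no keys shared between servers.

The graph is what distinguishes this architecture, yet it is absent from the privacy guarantee. The bound in \cite{GFL,PGFL} protects the messages of one server, grows quadratically with time, and uses only the noise of that server. However, a server keeps absorbing the noise of the others, and an observer who hears part of the network may be unable to remove it. It is thus natural to ask: \textit{how many servers hide a client, and how should the servers be connected to make this number large?}

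That a partial view can amplify privacy is known from token protocols, including one on a ring \cite{cyffers}, and from noisy gossip \cite{muffliato}. Noise that cancels has been analysed when neighbours share secrets \cite{gopa,decor}, and when each neighbour receives a different perturbation \cite{zipdl}. For exact consensus, \cite{mo} shows that a value is exposed to a neighbour who hears its whole neighbourhood. The sharpest accounting for gossip is found in \cite{bellet,koskela}, which treat the view as a linear Gaussian mechanism. In particular, \cite{koskela} gives a spectral condition under which independent noise yields a gain of $P$ against the observer of one node, up to a graph-dependent additive term. These bounds are evaluated graph by graph. Moreover, as noted in \cite{koskela}, they need not cover gradients evaluated at models that the observer does not see, which is the situation in GFL.

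In this work, we analyse the nonlinear algorithm directly. We first show that its privacy loss is, up to absolute constants, the loss under full observation divided by an explicit \textit{effective number of servers} $N\in[1,P]$. We then optimize $N$ over all graphs. If $\tau$ is the number of past gradients that the model remembers, a planar grid achieves $N\asymp\tau/\log^2\tau$ against a wiretap for $2\le\tau\le P$, while every graph has $N\le4\tau$. Against a curious server, the best possible order is $\min\{\sqrt\tau,P\}$, and the ring attains it. Two ideas in the privacy proof are borrowed: spreading a change of data over the network by a flow \cite{gopa}, and absorbing a shift into noise along nonexpansive steps \cite{feldman}.

\section{Problem Set Up}
There are $P\ge2$ servers with $K$ clients each. The servers use a nonnegative combination matrix $A=[a_{mp}]$ with $a_{pp}>0$, and $\cN_p=\{m:a_{mp}>0\}$ is the neighbourhood of $p$. At iteration $j$, server $p$ uses a set $\mathcal{L}_{p,j}$ of $L$ clients, and client $k$ takes a gradient step on its loss $Q_{p,k}$ with a mini-batch $\mathcal{B}_{p,k,j}$. The masks of the clients cancel at the server, which therefore evaluates the map:
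\begin{equation}
T_{p,j}(w)\eqdef w-\frac{\mu}{L}\sum_{k\in\mathcal{L}_{p,j}}\sum_{b\in\mathcal{B}_{p,k,j}}\frac{\nabla Q_{p,k}(w;x_{p,k,b})}{|\mathcal{B}_{p,k,j}|}.
\end{equation}
In the hybrid scheme of \cite{GFL}, server $p$ adds $\g_{p,j}$ to the message for its neighbours, and $-\frac{1-a_{pp}}{a_{pp}}\g_{p,j}$ to its own copy. Equivalently, for $j=1,\dots,i$:
\begin{align}
\bm{\psi}_{p,j}&=T_{p,j}(\w_{p,j-1}),\label{eq:alg1}\\
\y_{p,j}&=\bm{\psi}_{p,j}+\g_{p,j},\\
\w_{p,j}&=\sum_{m\in\cN_p}a_{mp}\y_{m,j}-\g_{p,j},\label{eq:alg3}
\end{align}
where $\y_{p,j}$ is the broadcast. The entries of the noise are independent, with mean zero and variance $\sigma_g^2$. They are either Laplace, as in \cite{GFL}, or Gaussian. The initial models and the sampling schedule are arbitrary and public. By conditioning, our upper bounds also hold for random schedules that are independent of the data.

Models are row vectors in $\mathbb{R}^M$. Dropping the server index stacks them into a $P\times M$ matrix, which we measure in the Frobenius norm. We write $e_p$ for the basis vectors of $\mathbb{R}^P$.

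An \textit{observer} hears the broadcasts of a set $\cS$ of servers. It may also control a set $\cC\subsetneq\cS$ of honest but curious servers, where $\cN_c\subseteq\cS$ for all $c\in\cC$. Its view is:
\begin{equation}
\bm{V}\eqdef\big\{\{\y_{s,j}\}_{s\in\cS},\{\g_{c,j}\}_{c\in\cC}\big\}_{j=1}^i.
\end{equation}
Everything else a curious server sees can be simulated from $\bm V$ and the data of its own clients. The case $\cS=\{p\}$, $\cC=\emptyset$ is the one in \cite[Def.~1]{GFL}, and we call it a \textit{wiretap}. A single \textit{curious server} corresponds to $\cS=\cN_p$, $\cC=\{p\}$.

\section{Privacy Analysis}
\subsection{Modeling Conditions}
The following conditions are in force throughout.

\begin{assumption}[Combination matrix]\label{ass:A}
The matrix $A$ is symmetric and doubly-stochastic, and its spectral norm off the constants satisfies $\lambda\eqdef\Vert A-\frac1P\one\one^\tran\Vert<1$.\qed
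\end{assumption}

\begin{assumption}[Convexity and smoothness]\label{ass:cvx}
For some $0\le\nu\le\delta$, every loss $Q_{p,k}(\cdot;x)$ is $\nu$-strongly convex with a $\delta$-Lipschitz gradient, and $0<\mu\le2/(\nu+\delta)$.\qed
\end{assumption}

\begin{assumption}[Bounded sensitivity]\label{ass:sens}
For all $w$ and all samples $x,x'$, we have $\Vert\nabla Q_{p,k}(w;x)-\nabla Q_{p,k}(w;x')\Vert\le2B$.\qed
\end{assumption}

The value $\nu=0$ covers losses that are merely convex. Assumption~\ref{ass:sens} holds when gradients are bounded by $B$, and it survives the addition of a regularizer. In particular, it covers regularized logistic regression with bounded features.

\begin{definition}[Privacy loss]
Let $\bm V$ and $\bm V'$ be the views for two datasets that differ only in the samples of one client of a server $q\notin\cC$. With $D_\alpha$ the R\'enyi divergence, set:
\begin{equation}
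\rho(i)\eqdef\sup\frac{D_\alpha(\bm V\Vert\bm V')}{\alpha},\quad
\epsilon(i)\eqdef\sup D_\infty(\bm V\Vert\bm V').
\end{equation}
The suprema run over $\alpha>1$, all such pairs of datasets, all schedules and initial models, and all losses satisfying Assumptions~\ref{ass:cvx} and~\ref{ass:sens}.\qed
\end{definition}

Thus $\epsilon(i)$ is the best parameter of pure differential privacy, and $\rho(i)$ is the best parameter of zero-concentrated differential privacy. The latter implies $(\rho+2\sqrt{\rho\log(1/\delta_0)},\delta_0)$-differential privacy for every $\delta_0\in(0,1)$ \cite{bun}.

We introduce the constants:
\begin{equation}
\gamma\eqdef1-\mu\nu,\quad\eta\eqdef\frac{2\mu B}{L},\quad\tau_j\eqdef\sum_{t=0}^{j-1}\gamma^t,\quad\tau\eqdef\tau_i.
\end{equation}
Each map $T_{p,j}$ is Lipschitz with constant $\max\{|1-\mu\nu|,|1-\mu\delta|\}=\gamma$ \cite{ryu}, and changing one client moves its value by at most $\eta$. The \textit{memory} $\tau\in[1,i]$ is of order $\min\{i,1/(\mu\nu)\}$. Let $\Sigma_k=\sum_{j=1}^i\tau_j^k$. Since $j\tau/i\le\tau_j\le\tau$, we have $\Sigma_1\ge i\tau/2$ and $\Sigma_1\ge\Sigma_2/\tau$, and:
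\begin{equation}\label{eq:sums}
\Sigma_2\ge i\tau^2/3,\qquad\Sigma_1^2\ge i\Sigma_2/2.
\end{equation}
Our baseline is:
\begin{equation}
\rho^o(i)\eqdef\frac{\eta^2\Sigma_2}{2\sigma_g^2},
\end{equation}
which will turn out to be the exact loss for Gaussian noise when all servers are overheard. Finally, let $\Lambda=I-A$, and let $\Pi$ be the diagonal projection onto the servers \textit{outside} $\cS$.

\begin{definition}[Effective number of servers]
For $s\in\cS\setminus\cC$, define:
\begin{equation}\label{eq:N}
N_s(\tau)\eqdef\min_{f\in\mathbb{R}^P,\ f_s=1}\ \Vert f\Vert^2+\tau^2\Vert\Pi\Lambda f\Vert^2,
\end{equation}
and let $N(\tau)=\min_sN_s(\tau)$. For $\tau=\infty$, the second term is replaced by the constraint $\Pi\Lambda f=0$.\qed
\end{definition}

The function $N(\tau)$ is nondecreasing and at least $1$. The choice $f=\one$ shows that it is at most $P$.

\subsection{Difference Recursion}
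We begin with the dual form of \eqref{eq:N}. It splits a unit change at $s$ into a part $\Lambda v$ that is carried away by unheard messages, and a remainder $r$ that is spread over the network.

\begin{lemma}[Spreading a change]\label{lem:dual}
For $s\in\cS\setminus\cC$, there is a vector $v$ vanishing on $\cS$ such that $r=e_s-\Lambda v$ satisfies:
\begin{equation}\label{eq:dual}
\Vert r\Vert^2+\Vert v\Vert^2/\tau^2=1/N_s(\tau).
\end{equation}
This includes the case $\tau=\infty$.
\end{lemma}
\begin{proof}
For finite $\tau$, the minimizer in \eqref{eq:N} satisfies $f+\tau^2\Lambda\Pi\Lambda f=N_se_s$, where the multiplier is identified by taking the inner product with $f$. Take $v=\tau^2\Pi\Lambda f/N_s$, so that $r=f/N_s$. For $\tau=\infty$, let $r$ be the orthogonal projection of $e_s$ onto the kernel of $\Pi\Lambda$. Then $e_s-r$ is in the range of $\Lambda\Pi$. On that kernel $f_s=r^\tran f$, so $N_s=1/\Vert r\Vert^2$.
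\end{proof}

We next compare two runs, marking with a prime the one in which a client of server $q\notin\cC$ has different data. Define:
\begin{equation}
\pi_s\eqdef\sum_{t=0}^{i-1}\gamma^t\,[(A\Pi)^te_q]_s,\qquad s\in\cS.
\end{equation}
The bracket is the probability that the random walk with transition matrix $A$, started at $q$, first meets $\cS$ at time $t$ and at server $s$. Hence $\sum_s\pi_s\le1$. Also $\pi_c=0$ for $c\in\cC$, because $q\neq c$ and row $c$ of $A\Pi$ is zero. From now on, sums over $s$ run over $\cS\setminus\cC$.

\begin{lemma}[Hiding a change]\label{lem:hide}
Let $v^s$ be any vectors vanishing on $\cS$, and let $r^s=e_s-\Lambda v^s$. There are shifts $\z_j$, each a function of $\g_1,\dots,\g_{j-1}$, such that the primed run with noise $\g'_j=\g_j+\z_j$ has the same view as the unprimed run with noise $\g_j$. For every server $m$, they satisfy:
\begin{equation}\label{eq:shift}
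\Vert\z_{m,j}\Vert\le\eta\sum_s\pi_s\big(|(Av^s)_m|+\tau_j|r^s_m|\big).
\end{equation}
\end{lemma}
\begin{proof}
Suppose both runs have been constructed up to time $j-1$. Since $T'_{m,j}$ is $\gamma$-Lipschitz, there is a linear map $\bm\Gamma_{m,j}$ of norm at most $\gamma$ that sends $\w'_{m,j-1}-\w_{m,j-1}$ to $T'_{m,j}(\w'_{m,j-1})-T'_{m,j}(\w_{m,j-1})$. We take the one that vanishes on the orthogonal complement of the first vector. Let $\bm\Gamma_j$ apply these maps row by row. Then:
\begin{equation}\label{eq:diff}
\bm\psi'_j-\bm\psi_j=\bm\Gamma_j(\w'_{j-1}-\w_{j-1})+e_q\bm b_j,
\end{equation}
where $\bm b_j=(T'_{q,j}-T_{q,j})(\w_{q,j-1})$ has norm at most $\eta$. Starting from $\bxi_0=\bzeta_0=0$, define:
\begin{align}
\bxi_j&=\bm\Gamma_j(A\Pi\bxi_{j-1})+e_q\bm b_j,\label{eq:xi}\\
\bzeta_j&=\bm\Gamma_j(\bzeta_{j-1})+\textstyle\sum_sr^s\bxi_{s,j},\label{eq:zeta}\\
\z_j&=\textstyle\sum_sAv^s\bxi_{s,j}-\bzeta_j.\label{eq:z}
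\end{align}
All of these are functions of $\g_1,\dots,\g_{j-1}$.

By \eqref{eq:xi}, the vector of row norms of $\bxi_j$ is entrywise at most $\eta\sum_{t<j}(\gamma A\Pi)^te_q$. Therefore $\Vert\bxi_{s,j}\Vert\le\eta\pi_s$, and $\bxi_{c,j}=0$ for $c\in\cC$. Recursion \eqref{eq:zeta} does not mix rows, so $\Vert\bzeta_{m,j}\Vert\le\eta\tau_j\sum_s\pi_s|r^s_m|$. This proves \eqref{eq:shift}.

We now show by induction that:
\begin{equation}\label{eq:ind}
\w'_j-\w_j=A\Pi\bxi_j+\bzeta_j.
\end{equation}
It holds at time $0$. If it holds at time $j-1$, then \eqref{eq:diff} gives $\bm\psi'_j-\bm\psi_j=\bxi_j+\bzeta_j-\sum_sr^s\bxi_{s,j}$. Adding \eqref{eq:z} and using $Av^s-r^s=v^s-e_s$, we get:
\begin{equation}\label{eq:dy}
\y'_j-\y_j=\Pi\bxi_j+\textstyle\sum_sv^s\bxi_{s,j}.
\end{equation}
Substituting into $\w'_j-\w_j=A(\y'_j-\y_j)-\z_j$ yields \eqref{eq:ind}.

The right side of \eqref{eq:dy} vanishes on $\cS$. For $c\in\cC$, each $v^s$ vanishes on $\cN_c$, so $(Av^s)_c=r^s_c=0$ and $\z_{c,j}=0$. The two views are thus equal.
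\end{proof}

The term $\bxi_j$ is the part of the change that diffuses through the unheard servers. When it reaches $\cS$, it is redistributed and stored in $\bzeta_j$. The stored part never moves between servers, so only the Lipschitz constant of each local step matters, however different the local losses are.

\subsection{A Linear Attack}
Call a sequence $u_1,\dots,u_i\in\mathbb{R}^P$ \textit{admissible} if:
\begin{equation}\label{eq:adm}
\Pi u_j=\gamma\Pi Au_{j+1}\quad(1\le j\le i),\qquad u_{i+1}=0.
\end{equation}
Its entries on $\cS$ are free and determine the others.

\begin{lemma}[Detecting a change]\label{lem:attack}
Let $q\in\cS\setminus\cC$, let $u$ be admissible and nonzero, and set:
\begin{equation}
\chi\eqdef\frac{\eta\,|\sum_j\tau_ju_{q,j}|}{\sigma_g(\sum_j\Vert u_j\Vert^2)^{1/2}}.
\end{equation}
For Gaussian noise, $\rho(i)\ge\chi^2/2$. For Laplace noise, $\rho(i)\ge\min\{1,\chi^2/4\}$, and if all entries of $u$ are in $[0,1]$, then also $\epsilon(i)\ge\sqrt{2M}\,\eta\sum_j\tau_ju_{q,j}/\sigma_g$.
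\end{lemma}
\begin{proof}
Let $\omega=(1,\dots,1)/\sqrt M$. Take $\w_0=0$ and the loss $\frac\nu2\Vert w\Vert^2-wx^\tran$ with $x\in\{0,2B\omega\}$. In the first dataset all samples are zero. In the second, one client of $q$, who is scheduled at every iteration, has all samples equal to $2B\omega$. With $\beta=0$ or $\beta=\eta$ respectively, and $\y_0=\g_0=0$:
\begin{equation}
\y_j=\gamma A\y_{j-1}+\g_j-\gamma\g_{j-1}+\beta e_q\omega.
\end{equation}
The filtered broadcasts $\bm\phi_j=\sum_{t\le j}\gamma^{j-t}\y_t$ therefore satisfy $\bm\phi_j-\gamma A\bm\phi_{j-1}=\g_j+\beta\tau_je_q\omega$. Summation by parts gives:
\begin{align}
\bm Z&\eqdef\sum_j(u_j-\gamma Au_{j+1})^\tran\bm\phi_j\omega^\tran\notag\\
&=\sum_ju_j^\tran\g_j\omega^\tran+\beta\sum_j\tau_ju_{q,j}.
\end{align}
By \eqref{eq:adm}, $\bm Z$ is a function of the view. The change of data shifts it by $\chi$ standard deviations, which proves the Gaussian claim.

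For Laplace noise, rescale $\bm Z$ to have unit variance and a nonnegative shift. When $\beta=0$, its moment generating function is $\prod_k(1-\theta^2c_k^2/2)^{-1}$ with $\sum_kc_k^2=1$, and this is at most $e^{\theta^2}$ for $|\theta|\le1$. The variational formula for the Kullback--Leibler divergence then gives $\rho(i)\ge\theta\chi-\theta^2$. Take $\theta=\min\{1,\chi/2\}$.

Finally, if the entries of $u$ are in $[0,1]$, then $\mathbb{E}e^{\theta\bm Z}$ is finite for the unscaled $\bm Z$ and $0<\theta<\sqrt{2M}/\sigma_g$. The ratio of its two values is $\exp(\theta\eta\sum_j\tau_ju_{q,j})$, and it cannot exceed $e^{\epsilon(i)}$. Let $\theta$ increase to its limit.
\end{proof}

\subsection{Generalized Privacy Results}
The two constructions match, which gives the main result.

\begin{theorem}[Concentrated privacy of GFL]\label{thm:main}
For every graph, observer and $i\ge1$, algorithm \eqref{eq:alg1}--\eqref{eq:alg3} satisfies:
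\begin{align}
\frac{\rho^o(i)}{10N(\tau)}&\le\rho(i)\le\frac{4\rho^o(i)}{N(\tau)}&&\text{(Gaussian)},\label{eq:mainG}\\
\min\Big\{1,\frac{\rho^o(i)}{20N(\tau)}\Big\}&\le\rho(i)\le\frac{8\rho^o(i)}{N(\tau)}&&\text{(Laplace)}.\label{eq:mainL}
\end{align}
Moreover, for Gaussian noise and a fixed graph and observer:
\begin{equation}\label{eq:exact}
\rho(i)=\big(1+O(\tau^{-1/2})\big)\,\frac{\rho^o(i)}{N(\infty)}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Upper bounds.} In Lemma~\ref{lem:hide}, $\bm V$ is the view of the primed algorithm driven by $\g'$, while $\bm V'$ is distributed as its view when driven by $\g$. Hence $D_\alpha(\bm V\Vert\bm V')\le D_\alpha(\g'\Vert\g)$. The map $\g\mapsto\g'$ can be inverted one iteration at a time. Given $\g'_1,\dots,\g'_{j-1}$, the variable $\g'_j$ is therefore fresh noise translated by a known $\z_j$.

For Gaussian noise this translation has divergence $\alpha\Vert\z_j\Vert^2/(2\sigma_g^2)$. For Laplace noise it has at most twice that. Indeed, translating one entry by $t$ changes its log-density by at most $\epsilon_0=\sqrt2|t|/\sigma_g$, which implies $D_\alpha\le\alpha\epsilon_0^2/2$ \cite{bun}. Uniform bounds on conditional R\'enyi divergences add up \cite{mironov}. Using \eqref{eq:shift}, the triangle inequality over $(m,j)$, $\Vert A\Vert=1$ and \eqref{eq:sums}, we obtain in the Gaussian case:
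\begin{equation}\label{eq:upper}
\frac{D_\alpha(\bm V\Vert\bm V')}{\alpha\rho^o(i)}\le\Big[\sum_s\pi_s\Big(\frac{\sqrt3\Vert v^s\Vert}{\tau}+\Vert r^s\Vert\Big)\Big]^2,
\end{equation}
and twice this bound in the Laplace case. With the vectors of Lemma~\ref{lem:dual}, Cauchy--Schwarz bounds each inner parenthesis by $2/\sqrt{N_s(\tau)}$. The upper bounds follow.

\textit{Lower bounds.} Let $q$ and $f$ attain $N(\tau)$, and let $u$ be the admissible sequence with $u_j=f$ on $\cS$ for all $j\le i$. Write $D=\Pi A\Pi$. Since $\Pi A(I-\Pi)f=(I-D)\Pi f-\Pi\Lambda f$, solving \eqref{eq:adm} gives:
\begin{equation}
\Pi u_j=\gamma\sum_{t=0}^{i-j-1}(\gamma D)^t\big[(I-D)\Pi f-\Pi\Lambda f\big].
\end{equation}
The matrix $D$ is symmetric with eigenvalues $x\in[-1,1]$. For these, $0\le\gamma(1-x)\le1-\gamma x$, and thus for $n\le i$:
\begin{equation}
\Big|\gamma(1-x)\sum_{t<n}(\gamma x)^t\Big|\le2,\qquad\Big|\gamma\sum_{t<n}(\gamma x)^t\Big|\le\tau.
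\end{equation}
Adding back the orthogonal component $(I-\Pi)f$, we get $\Vert u_j\Vert\le2\Vert f\Vert+\tau\Vert\Pi\Lambda f\Vert\le\sqrt{5N(\tau)}$. As $u_{q,j}=1$, \eqref{eq:sums} gives:
\begin{equation}
\chi^2\ge\frac{\eta^2\Sigma_1^2}{5\sigma_g^2\,iN(\tau)}\ge\frac{\rho^o(i)}{5N(\tau)},
\end{equation}
and Lemma~\ref{lem:attack} completes \eqref{eq:mainG} and \eqref{eq:mainL}.

\textit{Exact constant.} The upper bound in \eqref{eq:exact} is \eqref{eq:upper} with the vectors of Lemma~\ref{lem:dual} for $\tau=\infty$. For the lower bound, let $q$ and $f$ attain $N(\infty)$, so that $\Pi Af=\Pi f$. The sequence $u_j=\tau_jf+\widetilde u_j$ is admissible if $\widetilde u_i=-\tau\Pi f$ and, for $j<i$:
\begin{equation}
\widetilde u_j=\gamma D\widetilde u_{j+1}+(\gamma^j+\gamma^{j+1}-1)\Pi f.
\end{equation}
By Assumption~\ref{ass:A}, $A$ preserves the norm of constant vectors only. Since $\cS\ne\emptyset$, it follows that $\Vert D\Vert<1$, and so:
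\begin{equation}
\sum_j\Vert\widetilde u_j\Vert^2\le\frac{(i+\tau^2)\Vert f\Vert^2}{(1-\Vert D\Vert)^2}=O(\Sigma_2/\tau),
\end{equation}
where we used \eqref{eq:sums} and $\tau\le i$. As $u_{q,j}=\tau_j$, we conclude that $\chi^2/2\ge(1-O(\tau^{-1/2}))\rho^o(i)/\Vert f\Vert^2$.
\end{proof}

If the observer hears the whole neighbourhood of some $q\notin\cC$, then $u_j=\tau_je_q$ is admissible. Together with $v^s=0$ in \eqref{eq:upper}, this shows that $\rho(i)=\rho^o(i)$ for Gaussian noise, in line with the condition of \cite{mo}. For a general observer and any target $\rho\le1$, the theorem says that the noise variance can be divided by $N(\tau)$ and by no more, up to absolute constants. The next result explains why this gain does not appear in \cite{GFL}.

\begin{theorem}[Pure privacy of GFL]\label{thm:pure}
For Laplace noise, every graph and every observer:
\begin{equation}
\epsilon(i)=\sqrt{2M}\,\eta\,\Sigma_1/\sigma_g.
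\end{equation}
\end{theorem}
\begin{proof}
Take $v^s=0$ in Lemma~\ref{lem:hide}. By \eqref{eq:shift}, the absolute values of the entries of $\z_j$ sum to at most $\sqrt M\eta\tau_j$. The log-densities of $\g'$ and $\g$ thus differ by at most the stated value. Conversely, the admissible sequence that equals $1$ on $\cS$ has entries in $[0,1]$, by backward induction in \eqref{eq:adm}. Lemma~\ref{lem:attack} applies to it.
\end{proof}

For $\nu=0$ and $M=L=1$, this is $\sqrt2\mu B\,i(i+1)/\sigma_g$, which is the expression in \cite[Thm.~2]{GFL}. Pure privacy charges the $\ell_1$ norm of a shift, which spreading does not reduce. Concentrated privacy charges the $\ell_2$ norm, which spreading does reduce.

\section{Topology Analysis}
By Theorem~\ref{thm:main}, choosing a private graph amounts to maximizing $N(\tau)$. We do so with the help of the resolvent $R\eqdef(\kappa I+\Lambda)^{-1}$, where $\kappa>0$.

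\subsection{Privacy against a Wiretap}
Consider the random walk with transition matrix $A$ that is stopped before each step with probability $1/(1+\tau)$, so that it makes $\tau$ steps on average. Let $h_m$ be the probability that it visits $p$ when started at $m$, and let $H(\tau)=\sum_mh_m^2$.

\begin{theorem}[Effective number under a wiretap]\label{thm:tap}
For a wiretap on server $p$ of any graph, $N(\infty)=P$ and:
\begin{gather}
\tfrac12H(\tau)\le N(\tau)\le2H(\tau),\label{eq:NH}\\
\int_0^\infty\frac{H(\tau)-1}{\tau^2}\,d\tau=1-a_{pp}.\label{eq:budget}
\end{gather}
On the periodic grid $\mathbb{Z}_n^d$ with $n\ge3$ and uniform weights $1/(2d+1)$, for $2\le\tau\le n^2$ and up to factors depending only on $d$:
\begin{equation}\label{eq:grid}
N(\tau)\asymp\begin{cases}
\sqrt\tau,&d=1\text{ or }d=3,\\
\tau/\log^2\tau,&d=2,\\
\log\tau,&d=4,\\
1,&d\ge5.
\end{cases}
\end{equation}
\end{theorem}
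\begin{proof}
The entries of $\Lambda f$ sum to zero, so $\Pi\Lambda f=0$ forces $\Lambda f=0$. Then $f$ is constant, and $N(\infty)=P$.

Let $\kappa=1/\tau$. Conditioning on the first step gives $\Pi(\kappa I+\Lambda)h=0$, and $h_p=1$, so $h=Re_p/R_{pp}$. Taking $f=h$ in \eqref{eq:N} shows that $N\le2H$. Conversely, let $f$ be the minimizer and set $R_0=(\kappa I+\Pi\Lambda\Pi)^{-1}$. Since $f-h$ vanishes at $p$, we have $R_0^{-1}(f-h)=\kappa\Pi f+\Pi\Lambda f$, that is:
\begin{equation}
h=(I-\kappa R_0\Pi)f-R_0\Pi\Lambda f.
\end{equation}
The symmetric matrices $\kappa R_0$ and $\Pi$ commute and have eigenvalues in $[0,1]$. Hence $\Vert h\Vert\le\Vert f\Vert+\tau\Vert\Pi\Lambda f\Vert\le\sqrt{2N}$, which proves \eqref{eq:NH}.

Next, $H=(R^2)_{pp}/(R_{pp})^2$ is the derivative of $1/R_{pp}$ with respect to $\kappa$. The function $1/R_{pp}-\kappa$ tends to $0$ as $\kappa\to0$, because $R_{pp}\ge1/(P\kappa)$. It tends to $\Lambda_{pp}=1-a_{pp}$ as $\kappa\to\infty$. Integrating its derivative gives \eqref{eq:budget}.

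On the grid, the eigenvalues of $\Lambda$ are $\frac{2}{2d+1}\sum_l(1-\cos\theta_l)\asymp\Vert\theta\Vert^2$, for $\theta\in\frac{2\pi}{n}\mathbb{Z}^d\cap(-\pi,\pi]^d$. Since $\kappa\ge n^{-2}$, the quantity $\kappa+\Vert\theta\Vert^2$ changes by a bounded factor over each cell of this lattice. Therefore:
\begin{equation}
(R^k)_{pp}=\frac{\tr R^k}{P}\asymp\int_0^1\frac{t^{d-1}\,dt}{(\kappa+t^2)^k},\qquad k=1,2.
\end{equation}
The integral is of order $\tau^{k-d/2}$, $\log\tau$ or $1$, according as $d<2k$, $d=2k$ or $d>2k$. Substituting into the formula for $H$ gives \eqref{eq:grid}.
\end{proof}

On a grid, $h_m$ is also the probability that the walk from $p$ visits $m$. Thus $H$ is the expected number of servers visited by \textit{both} of two independent walks from $p$, and the orders in \eqref{eq:grid} are the classical ones for such intersections \cite{erdos,lawler}. It follows that privacy is not monotone in connectivity. For $\nu=0$ and Gaussian noise, the loss on a large grid grows like $i^{5/2}$, $i^2\log^2i$, $i^{5/2}$, $i^3/\log i$ and $i^3$ in dimensions one to five.

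Relations \eqref{eq:NH} and \eqref{eq:budget} give every graph the same budget, $\int_1^\infty N(\tau)\tau^{-2}d\tau\le4$. By monotonicity, $N(\tau)\le\min\{4\tau,P\}$. Hence the planar grid is within a factor $O(\log^2P)$ of the best graph on $P$ servers, for all $\tau$ at once. The budget also rules out a bound $N(\tau)\ge c\tau/\log\tau$ throughout $2\le\tau\le P$ with $c>0$ independent of $P$.

\subsection{Privacy against a Curious Server}
A curious server hears both ends of each of its links. We show that every graph has a link on which this is damaging. Let $e_{pq}=e_p-e_q$ and $\Omega_{pq}=e_{pq}^\tran Re_{pq}$. The trace estimate in the next proof is in the spirit of the spectral embedding bounds of \cite{lyons}.

\begin{lemma}[An exposed link]\label{lem:link}
For every $A$ and $\kappa\in(0,1]$, there are servers $p\ne q$ with $a_{pq}>0$ and:
\begin{equation}\label{eq:link}
\Vert Re_{pq}\Vert^2\le6\kappa^{-1/2}\,\Omega_{pq}^2.
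\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=\kappa^{-1/2}$. Since $R^2\preceq\ell^2R$, any link with $\Omega_{pq}\ge\ell/6$ satisfies \eqref{eq:link}. We may thus assume that all links have $\Omega_{pq}<\ell/6$.

The quantity $\Omega$ is the effective resistance in the network with conductances $a_{pq}$, in which every server is also joined to a common ground by a conductance $\kappa$. It is therefore a metric \cite{klein}. Since $R\succeq I/3$, distinct servers are at distance at least $2/3$. Let $W\ge\frac23(P-1)$ be the length of a minimum spanning tree of the graph in this metric.

A closed walk around the tree visits all servers and has length $2W$. Cutting it into pieces of length $\ell$ partitions the servers into at most $1+2W/\ell$ groups, each of diameter at most $\ell$. For a group $G$ of size $n$:
\begin{align}
\sum_{m\in G}R_{mm}&=\frac1n\one_G^\tran R\one_G+\frac1n\sum_{\{m,m'\}\subseteq G}\Omega_{mm'}\notag\\
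&\le\ell^2+(n-1)\ell/2.
\end{align}
Summing over the groups gives:
\begin{equation}\label{eq:trace}
\tr R\le\ell^2+2W\ell+(P-1)\ell/2\le\ell^2+3W\ell.
\end{equation}
Now $\Lambda=\sum a_{pq}e_{pq}e_{pq}^\tran$, with the sum over links, and its zero eigenvalue contributes $\ell^2$ to $\tr R$. Hence:
\begin{equation}\label{eq:num}
\sum a_{pq}\Vert Re_{pq}\Vert^2=\tr(\Lambda R^2)\le\tr R-\ell^2\le3W\ell.
\end{equation}

For $t\ge0$, let $\Lambda_t$ be the part of $\Lambda$ formed by the links with $\Omega_{pq}\le t$, and let $c(t)$ be the number of components of this spanning subgraph. The matrix $\Lambda_t\preceq R^{-1}$ has rank $P-c(t)$, so $\tr(\Lambda_tR)\le P-c(t)$. On the other hand, \eqref{eq:trace} gives $\tr(\Lambda R)=P-\kappa\tr R\ge P-1-3W/\ell$. Subtracting:
\begin{equation}
\sum_{\Omega_{pq}>t}a_{pq}\Omega_{pq}\ge c(t)-1-3W/\ell.
\end{equation}
By Kruskal's algorithm, the tree has exactly $c(t)-1$ links longer than $t$. Integrating over $0\le t\le\ell/6$ thus gives:
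\begin{equation}\label{eq:den}
\sum a_{pq}\Omega_{pq}^2\ge W-W/2=W/2.
\end{equation}
Comparing \eqref{eq:num} with \eqref{eq:den} shows that some link satisfies \eqref{eq:link}.
\end{proof}

Since any server may be the curious one, let $N^\star(\tau)$ be the minimum of $N(\tau)$ over the $P$ choices.

\begin{theorem}[Optimality of the ring]\label{thm:ring}
For every combination matrix and every $\tau\in[1,\infty]$:
\begin{equation}\label{eq:univ}
N^\star(\tau)\le\min\Big\{48\sqrt\tau,\ \frac{96}{\sqrt{1-\lambda}},\ P\Big\}.
\end{equation}
For the ring of $P\ge4$ servers with uniform weights $1/3$:
\begin{equation}\label{eq:ring}
N^\star(\tau)\ge\frac{\min\{\sqrt\tau,P\}}{90},\qquad N^\star(\infty)=\frac{P(P-1)}{4P-6}.
\end{equation}
\end{theorem}
\begin{proof}
For finite $\tau$, apply Lemma~\ref{lem:link} with $\kappa=1/\tau$ and set $u=Re_{pq}$. Since $u_p-u_q=\Omega_{pq}$, we may label the two ends so that $|u_q|\ge\Omega_{pq}/2$. Let $p$ be curious. Then $\Pi e_{pq}=0$, so $\tau\Pi\Lambda u=-\Pi u$. The choice $f=u/u_q$ gives:
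\begin{equation}
N_q(\tau)\le2\Vert u\Vert^2/u_q^2\le48\sqrt\tau.
\end{equation}
Next, apply the lemma with $\kappa=1-\lambda$ and set $u=\Lambda^\dagger e_{pq}$, using the pseudoinverse. The nonzero eigenvalues of $\Lambda$ are at least $\kappa$, so $\Vert u\Vert\le2\Vert Re_{pq}\Vert$. Also $u_p-u_q\ge\Omega_{pq}$. Labelling the ends as before, we have $\Pi\Lambda u=0$, and so $N_q(\tau)\le\Vert u\Vert^2/u_q^2\le96/\sqrt\kappa$. This proves \eqref{eq:univ}.

Label the ring $0,\dots,P-1$. By symmetry, take server $0$ to be curious and $s=1$, and let $f$ be the minimizer in \eqref{eq:N}. Set $n=\min\{\lfloor\sqrt\tau\rfloor,\lfloor P/2\rfloor-1\}$, which is at least $\min\{\sqrt\tau,P\}/5$. For $1\le k\le n$, summing second differences gives:
\begin{equation}
f_1-2f_{1+k}+f_{1+2k}=-3\sum_{|t|<k}(k-|t|)(\Lambda f)_{1+k+t}.
\end{equation}
Only the unheard servers $2,\dots,P-2$ appear on the right, and $\sum_{|t|<k}(k-|t|)^2\le k^3$. Averaging over $k$ and applying Cauchy--Schwarz:
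\begin{equation}
1=f_1\le\frac{3}{\sqrt n}\big(\Vert f\Vert+n^2\Vert\Pi\Lambda f\Vert\big)\le3\sqrt{2N^\star(\tau)/n}.
\end{equation}
Thus $N^\star(\tau)\ge n/18$.

Finally, $\Pi\Lambda f=0$ means that $f$ is affine on $1,\dots,P-1$, with $f_0$ free. Projecting $e_1$ onto the constant and the centred linear function on these servers gives $1/N^\star(\infty)=\frac1{P-1}+\frac{3(P-2)}{P(P-1)}$, as claimed.
\end{proof}

The ring is therefore optimal up to an absolute constant, simultaneously for all network sizes, admissible step sizes and numbers of iterations. It has $1-\lambda\asymp P^{-2}$, so each of the three terms in \eqref{eq:univ} is of the right order. The middle term shows that fast mixing and privacy conflict. On an expander, some curious server learns as much as an eavesdropper on the entire network, up to a constant factor in the privacy loss.

\section{An Illustrative Example}
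To translate the results into accuracy, consider mean estimation. The loss is $\frac12\Vert w-x\Vert^2$, so that $\nu=1$, and the samples lie in a set of diameter $2B$. We take $L=K$, full batches, $\w_0=0$ and Gaussian noise. Let row $p$ of $\Theta$ be the average of the client means at server $p$. The optimal model $w^o$ is the average of these rows. Writing a bar for the time average over $j=1,\dots,i$, and summing \eqref{eq:alg1}--\eqref{eq:alg3}, we find:
\begin{equation}\label{eq:mean}
(I-\gamma A)\bar\y=\mu(\Theta+\bar\g)-\gamma\w_i/i.
\end{equation}
Choose $\sigma_g$ so that $\rho(i)$ equals a fixed target $\rho$, and let first $i\to\infty$ and then $\mu\to0$. By \eqref{eq:exact}, $\sigma_g^2/i$ tends to $2B^2/(\rho K^2N(\infty))$. For fixed $\mu$ the recursion is stable, so $\mathbb{E}\Vert\w_i\Vert^2=O(i)$ and the last term of \eqref{eq:mean} vanishes in mean square. Since $\mu(I-\gamma A)^{-1}\to\frac1P\one\one^\tran$, the estimate of every server satisfies:
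\begin{equation}
\mathbb{E}\Vert\bar\y_p-w^o\Vert^2\longrightarrow\frac{P}{N(\infty)}\cdot\frac{2MB^2}{\rho K^2P^2}.
\end{equation}
The second factor is the error of a trusted curator who holds all the data and uses the Gaussian mechanism. Against a wiretap, the first factor is $1$ on every graph. When any one server may be curious, it is below $4$ on the ring, at least $P\sqrt{1-\lambda}/96$ on every graph, and equal to $P$ on the complete graph.

\section{Conclusion}
We determined how many servers hide a client under graph homomorphic perturbations, for all graphs and all smooth convex losses. The gain is invisible to pure differential privacy, and can be as large as the number of servers under concentrated privacy. Planar grids are nearly optimal against a wiretap, and rings are optimal against a curious server. The lower bounds concern the worst sampling schedule, so they leave room for a further gain from random subsampling. Theorem~\ref{thm:main} also covers coalitions, but we have not optimized the graph against them. Two curious servers defeat the ring by surrounding a third, and it remains open whether any family of graphs has an unbounded gain against every pair.

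\end{document}
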